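# Thompson Sampling in Restless Bandits without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-episodic *restless bandits* in which the transition matrices are unknown and only the pulled arms are observed. Jung, Abeille and Tewari (2019) proved a Bayesian regret bound of $O(\sqrt T\log T)$, assuming ergodic passive chains with a known mixing time. Their bound is linear in the number of arms $K$ and in the bias span $H$. We remove the ergodicity and mixing assumptions, and prove a bound of $O(\sqrt T\log\log T)$ for Thompson sampling with episodes of fixed length. With a different length, the regret is $\tilde O(\sqrt{(H+1)NKT})$ when $N$ arms are pulled per round and the state spaces have bounded size. An optimistic variant satisfies this second bound in the frequentist sense. We also prove a lower bound of $\Omega(\sqrt{(H+N)KT})$, so for fixed $N$ the dependence on $H$, $K$ and $T$ is optimal up to logarithms.

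## 1. INTRODUCTION

In a classical bandit, every arm keeps one reward distribution forever. In the *restless* bandit of Whittle (1988), every arm has a state that keeps moving while the learner looks elsewhere. The model is standard in channel access, sensor scheduling and recommendation.

Arm $k\in[K]$ has a finite state space $S_k$. It moves according to $P_k^{\rm active}$ when pulled and $P_k^{\rm passive}$ otherwise. The collection $\theta$ of these matrices is unknown. Optimal planning is PSPACE-hard even for known $\theta$ (Papadimitriou and Tsitsiklis, 1999), so the choice of competitor matters.

Logarithmic regret is possible against the best fixed arms (Tekin and Liu, 2012), which are a weak competitor. Ortner et al. (2012) obtain $\tilde O(\sqrt T)$ regret against the optimal policy, with a constant exponential in $K$. They can move the mixing time into an additive term at the price of more logarithms. Wang, Huang and Lui (2020) avoid the exponential constant at the rate $\tilde O(T^{2/3})$.

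Jung and Tewari (2019) let the competitor be $\mu(\theta^\star)$, where $\theta^\star$ is the true system and $\mu$ is any *policy mapping*, such as the optimal, myopic or Whittle index policy. Jung, Abeille and Tewari (2019), henceforth JAT, extend this to systems that never reset by adapting the TSDE algorithm of Ouyang et al. (2017). If $\tau$ is a known bound on the passive mixing times, the main term of their Bayesian bound has order
$$(H+1)\Big(\sum_k|S_k|\Big)\sqrt{N\tau T}\,\log T. \tag{1}$$

To our knowledge, (1) has remained the best bound for general policy mappings. Later papers observe all arms (Akbarzadeh and Mahajan, 2022), treat hidden states with strictly positive transitions (Jiang et al., 2023), or compete with the best single arm (Hira et al., 2026). Barak et al. (2026) obtain logarithmic regret against the myopic policy under uniform ergodicity and a gap condition. The sharp bounds for fully observed MDPs (Zamir et al., 2026; Goo and Hong, 2026) scale with the number of MDP states, which is infinite here.

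Ortner et al. and JAT estimate the $n$-step transition law separately for each $n$, and use mixing to merge all large $n$. Ortner et al. list the use of the dependence between these laws as an open direction. We show that the powers of all stochastic matrices of a given size lie near one subspace of polylogarithmic dimension (Lemma 6). We combine this with the observation that the waiting times between pulls of an arm add up to at most $T$.

### 1.1. Main Result

Let $J(\theta)$ be the long-run average reward of $\mu(\theta)$ in system $\theta$, and let $r_t$ be the learner's reward in round $t$. For a prior $Q$, the frequentist and Bayesian regrets are
$$R(T;\theta^\star)=TJ(\theta^\star)-\mathbb E_{\theta^\star}\sum_{t=1}^Tr_t,\qquad BR(T)=\mathbb E_{\theta^\star\sim Q}\,R(T;\theta^\star).$$

**Theorem 1.** *Suppose the competitor has bias span at most $H$. For every prior, and with no further condition on the chains, Thompson sampling with fixed episodes satisfies*

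*(a) $BR(T)=O(\sqrt T\log\log T)$ for one choice of episode length;*

*(b) $BR(T)=\tilde O(\sqrt{(H+1)NKT})$ for another choice, if the state spaces have bounded size.*

*The exact bounds are given in Sec. 5.4.*

Theorem 10 gives a frequentist version of (b), and Theorem 11 gives the lower bound.

## 2. PRELIMINARIES

### 2.1. Problem Setting

The system $\theta^\star$ is drawn from a known prior $Q$ on a set $\Theta$. In round $t$ the learner pulls a set $A_t$ of $N$ arms and sees their states $s_k^t$. It earns $r_t=\sum_{k\in A_t}r_k(s_k^t)$, where the functions $r_k:S_k\to[0,1]$ are known. The arms then move independently. Their matrices may be reducible, periodic or arbitrarily slow to mix.

The horizon $T\ge3$ is known, and $|S_k|\ge2$. Logarithms are natural. The letter $C$ denotes universal constants that may change from line to line.

### 2.2. From POMDP to MDP

We use the *meta-state* $\xi_t=(\sigma_k^t,n_k^t)_{k\in[K]}$, as in Ortner et al. and JAT. Here $\sigma_k^t$ is the last state seen on arm $k$, and the *gap* $n_k^t\ge1$ is the time since it was seen. The initial meta-state is known. Put $\zeta_{t,k}=(k,\sigma_k^t,n_k^t)$ and
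$$p_\theta(k,s,n)=e_s^\top P_k^{\rm active}(P_k^{\rm passive})^{n-1}. \tag{2}$$
Given $\theta^\star$ and the past, the states seen in round $t$ are independent with laws $p_{\theta^\star}(\zeta_{t,k})$. We write $p_\theta(y;\zeta)$ for the mass of state $y$.

A pull is *regular* if it is not the first pull of its arm. For each arm $k$,
$$\sum_{\text{regular pulls }t\text{ of arm }k}n_k^t\le T. \tag{3}$$

### 2.3. Policy Mapping

The known mapping $\mu$ assigns to each $\theta$ a stationary deterministic policy $\pi_\theta$ on meta-states.

**Assumption 1 (Bounded span).** *For each $\theta\in\Theta$ there are a number $J(\theta)$ and a function $v_\theta$ with values in $[0,H]$ such that, at every meta-state $\xi$,*
$$J(\theta)+v_\theta(\xi)=\mathbb E_\theta\big[r_t+v_\theta(\xi_{t+1})\mid \xi_t=\xi,\ A_t=\pi_\theta(\xi)\big]. \tag{4}$$

The span assumption of JAT implies this with the same $H$, by their Proposition 2. In Bayesian statements, all objects are taken to be measurable in $\theta$.

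## 3. ALGORITHM

> **Algorithm 1: Thompson sampling with fixed episodes**
>
> **Input:** prior $Q$, mapping $\mu$, episode length $L$.
>
> Split $[T]$ into consecutive intervals $I_1,\dots,I_M$ of length $L$, the last possibly shorter. For $i=1,\dots,M$:
> 1. Draw $\theta_i$ from the current posterior.
> 2. Play $A_t=\pi_{\theta_i}(\xi_t)$ for all $t\in I_i$.

The system is never reset. Unlike TSDE, the algorithm has no visit counters and takes no mixing time as input. Deterministic resampling schedules appear earlier in Theocharous et al. (2018). We use two lengths:
$$L_a=\lceil\sqrt T\rceil,\qquad L_b=\Bigg\lceil\sqrt{\frac{(H+1)T}{N\Gamma}}\Bigg\rceil,\qquad\text{where }\ \Gamma=\log^4T\sum_k|S_k|^8 .$$
Only $L_b$ requires knowledge of $H$.

## 4. PLANNING PROBLEM

The Bellman equation controls the fluctuations of the competitor's reward as well as its mean. This is why $\sqrt H$ can replace $H$.

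**Proposition 2.** *Run $\pi_\theta$ in system $\theta$ for $\ell$ rounds from any meta-state, and let $Y=\ell J(\theta)-\sum_{t\le\ell}r_t$. Then $|\mathbb EY|\le H$ and $\mathbb EY^2\le(4H+1)N\ell$.*

*Proof.* Let $\bar r_t=\mathbb E[r_t\mid\xi_t]$ and $g_t=J(\theta)-\bar r_t$. By (4),
$$\mathbb E\Big[\sum_{u=t}^\ell g_u\,\Big|\,\xi_t\Big]=\mathbb E[v_\theta(\xi_{\ell+1})\mid\xi_t]-v_\theta(\xi_t)\in[-H,H].$$
The case $t=1$ is the first claim. It shows that $J(\theta)$ is the long-run average reward, so $J(\theta)\in[0,N]$ and $|g_t|\le N$. Hence
$$\mathbb E\Big(\sum_tg_t\Big)^2\le2\sum_t\mathbb E\Big[g_t\sum_{u\ge t}g_u\Big]\le2HN\ell .$$
The terms $\bar r_t-r_t$ are martingale differences of variance at most $N/4$. Apply $(x+y)^2\le2x^2+2y^2$ to $Y=\sum_tg_t+\sum_t(\bar r_t-r_t)$. ∎

The span $H$ can be large in slowly mixing systems. When actions do not affect the chains, as in Ortner et al., it is at most linear in $K$ for the optimal policy. The proof is in App. A.

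**Proposition 3.** *Suppose $P_k^{\rm active}=P_k^{\rm passive}=P_k$ and all entries of $P_k^{m_k}$ are at least $\alpha_k>0$. Then some average-optimal policy satisfies (4) with $H=\sum_km_k/\alpha_k$.*

## 5. REGRET BOUND

The analysis has four steps: **1)** reduce the regret to prediction errors on single arms, **2)** approximate all $n$-step laws in a common subspace, **3)** build a likelihood confidence set, and **4)** sum the prediction errors. Proofs omitted here are in App. B.

### 5.1. Regret Decomposition

Write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and
$$\mathrm{He}(p,q)=1-\sum_y\sqrt{p(y)q(y)}=\tfrac12\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2 .$$
Both are subadditive over product measures, and $\mathrm{TV}\le\sqrt{2\,\mathrm{He}}$.

For $t\in I_i$ and $k\in A_t$, let $\delta_{t,k}$ and $h_{t,k}$ be the values of TV and He between $p_{\theta_i}(\zeta_{t,k})$ and $p_{\theta^\star}(\zeta_{t,k})$. Both are zero if $k\notin A_t$. Define
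$$X_{i,k}=\min\Big\{1,\sum_{t\in I_i}h_{t,k}\Big\},\qquad Y_i=|I_i|J(\theta_i)-\sum_{t\in I_i}r_t .$$
The regret equals $R_0+R_1$, where
$$R_0=\sum_i|I_i|\,\mathbb E[J(\theta^\star)-J(\theta_i)],\qquad R_1=\sum_i\mathbb EY_i .$$

**Bounding $R_0$.** Let $\mathcal H_i$ be the history before episode $i$. The following identity is immediate from the sampling rule (Russo and Van Roy, 2014).

**Lemma 4.** *Under Algorithm 1, $(\mathcal H_i,\theta_i)$ and $(\mathcal H_i,\theta^\star)$ have the same law. In particular, $R_0=0$.*

**Bounding $R_1$.** The next lemma holds for any rule that selects $\theta_i\in\Theta$ from the history.

**Lemma 5.** *For every episode $i$,*
$$\mathbb EY_i\le H+(H+1)\,\mathbb E\sum_{t\in I_i}\sum_k\delta_{t,k}, \tag{5}$$
$$\mathbb EY_i\le5H+1+66NL\,\mathbb E\sum_kX_{i,k}. \tag{6}$$
*If $L=1$, the factor $H+1$ in (5) can be replaced by $1$.*

### 5.2. Approximating the Powers of a Stochastic Matrix

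The next lemma takes the place of the mixing assumption. For symmetric linear dynamical systems, a subspace of this kind underlies the spectral filtering of Hazan et al. (2017). Stochastic matrices also have complex eigenvalues and Jordan blocks.

We use a theorem of Dmitriev and Dynkin (1946; see also Kellogg and Stephens, 1978): for $d\ge3$, every eigenvalue $\lambda$ of a $d\times d$ stochastic matrix satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/d)\le1$. For $d=2$ the eigenvalues are real. So for all $d\ge2$,
$$\operatorname{Re}\lambda+|\operatorname{Im}\lambda|/d\le1. \tag{7}$$

**Lemma 6.** *Let $2\le d\le T$. There is a subspace $\mathcal U\subset\mathbb R^T$ with $\dim\mathcal U\le Cd^4\log^2T$ that has the following property. For every $d\times d$ stochastic matrix $P$, probability row vector $\nu$ and state $y$, the sequence $\big((\nu P^n)(y)\big)_{0\le n<T}$ is within $1/T$ of $\mathcal U$ in the supremum norm.*

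*Proof.* **Step 1: locating the eigenvalues.** Let $\mathcal R$ be the set of roots of unity of order at most $7d$, so $|\mathcal R|\le49d^2$. Put
$$\Omega=\{\omega e^{-z}:\ \omega\in\mathcal R,\ |z|\le4d\operatorname{Re}z\}.$$
This set lies in the closed unit disc, contains $(0,1]$, and is closed under multiplication by numbers in $(0,1]$.

Let $\lambda=e^{-x+\mathrm i\alpha}$ be a nonzero eigenvalue of $P$. Dirichlet's approximation theorem gives integers $p$ and $1\le q\le7d$ such that $\phi=q\alpha-2\pi p$ satisfies $|\phi|\le1/d$. Apply (7) to the eigenvalue $\lambda^q$ of $P^q$:
$$e^{qx}\ge\cos\phi+\frac{|\sin\phi|}d\ge1-\frac{\phi^2}2+0.95\frac{|\phi|}d\ge1+0.45\frac{|\phi|}d\ge e^{|\phi|/(3d)}.$$
Thus $|\phi|/q\le3dx$. Taking $\omega=e^{2\pi\mathrm ip/q}$ and $z=x-\mathrm i\phi/q$ shows that $\lambda\in\Omega$.

**Step 2: separating the eigenvalues.** Let $\eta=T^{-6}$, and list the eigenvalues $\lambda_1,\dots,\lambda_d$ with multiplicity. We choose $\tilde\lambda_1,\dots,\tilde\lambda_d\in\Omega$ in turn, at mutual distance at least $\eta$.

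If $|\lambda_j|>2d\eta$, choose $\tilde\lambda_j$ on the segment of length $2d\eta$ from $\lambda_j$ toward $0$. Otherwise choose it in $(0,2d\eta]$. Earlier choices exclude a length of at most $2(d-1)\eta$, so this is possible. In both cases $|\tilde\lambda_j-\lambda_j|\le4d\eta$.

Replace the diagonal of a Schur form of $P$ by these numbers, and transform back to get $\tilde P$. In the maximum absolute row sum norm, $\|\tilde P-P\|\le4d^{3/2}\eta\le T^{-3}$. Hence, for $n<T$,
$$\|\tilde P^n-P^n\|\le(1+T^{-3})^T-1\le2T^{-2}.$$
The eigenvalues of $\tilde P$ are distinct, so
$$\tilde P^n=\sum_j\tilde\lambda_j^n\prod_{l\ne j}\frac{\tilde P-\tilde\lambda_lI}{\tilde\lambda_j-\tilde\lambda_l}.$$
Each factor has norm at most $3/\eta\le T^7$. Therefore $(\nu\tilde P^n)(y)=\sum_jc_j\tilde\lambda_j^n$ with $\sum_j|c_j|\le T^{7d-6}$.

**Step 3: approximating geometric sequences.** Put $\Lambda=7d\log T$ and $F=\lceil60d\Lambda\rceil$. Partition $\{0,\dots,T-1\}$ into $\{0\}$ and its intersections with $[m,2m)$ for $m=1,2,4,\dots$. Let $\mathcal U$ be spanned by the real and imaginary parts of the sequences
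$$n\mapsto\omega^nn^b\,\mathbf 1\{n\in B\},\qquad\omega\in\mathcal R,\quad b\in\{0,\dots,F-1\},\quad B\text{ a block}.$$
Its dimension is at most $98d^2F(2+\log_2T)\le Cd^4\log^2T$.

Fix $\lambda=\omega e^{-z}\in\Omega$ and a block $[m,2m)$. If $m\operatorname{Re}z\ge\Lambda$, then $|\lambda^n|\le e^{-\Lambda}$ on the block, and we approximate it by zero. Otherwise $|zn|\le8d\Lambda$ on the block. Since $\operatorname{Re}(zn)\ge0$, the Taylor polynomial of $e^{-zn}$ of degree $F-1$ has error at most
$$|zn|^F/F!\le(8ed\Lambda/F)^F\le e^{-F}\le e^{-\Lambda}.$$
The block $\{0\}$ needs no approximation.

Apply this to each $\tilde\lambda_j$, sum with the weights $c_j$, and take real parts. Since $e^{-\Lambda}=T^{-7d}$, the total error is at most $T^{-6}+2T^{-2}\le1/T$. ∎

### 5.3. Confidence Set

We use the standard likelihood construction with upper brackets, as in Liu et al. (2022), separately for each arm.

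Fix $k$ and put $d=|S_k|$. Let $\mathcal G$ consist of the pairs of $d\times d$ matrices whose entries are multiples of $1/(dT^3)$ in $(0,1]$ and whose row sums are at most $1+T^{-3}$. Then $|\mathcal G|\le(dT^3)^{2d^2}$. Define $p_g$ for $g\in\mathcal G$ by (2). Rounding the matrices of arm $k$ upward gives, for every $\theta$, some $g(\theta)\in\mathcal G$ with $p_{g(\theta)}\ge p_\theta$ entrywise.

Index the regular pulls of arm $k$ by $j$, with tuples $\zeta_j$, gaps $n_j$ and observations $y_j$. Write $j\prec i$ if pull $j$ precedes episode $i$. Put $\mathcal L_i(\theta)=\prod_{j\prec i}p_\theta(y_j;\zeta_j)$, and define $\mathcal L_i(g)$ likewise. With $B_k=|\mathcal G|T^3$, let
$$\Theta_{i,k}=\Big\{\theta\in\Theta:\ \mathcal L_{i'}(\theta)\ge\frac{\max_{g\in\mathcal G}\mathcal L_{i'}(g)}{2B_k}\ \text{ for all }i'\le i\Big\}.$$
These sets are determined by $\mathcal H_i$ and decrease in $i$.

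**Lemma 7.** *For every $\theta^\star\in\Theta$ and every learner, there is an event $\mathcal E_k$ of probability at least $1-2T^{-3}$ on which the following holds for all $i$. The set $\Theta_{i,k}$ contains $\theta^\star$, and every $\theta\in\Theta_{i,k}$ satisfies*
$$\sum_{j\prec i}\mathrm{He}\big(p_\theta(\zeta_j),p_{\theta^\star}(\zeta_j)\big)\le\beta:=2+\tfrac32\log(2B_k).$$

*Proof.* For $g\in\mathcal G$, let $\rho_j=\sum_y\sqrt{p_g(y;\zeta_j)p_{\theta^\star}(y;\zeta_j)}$. The running products
$$\prod_j\frac{p_g(y_j;\zeta_j)}{\|p_g(\zeta_j)\|_1\,p_{\theta^\star}(y_j;\zeta_j)}\qquad\text{and}\qquad\prod_j\frac1{\rho_j}\sqrt{\frac{p_g(y_j;\zeta_j)}{p_{\theta^\star}(y_j;\zeta_j)}}$$
are nonnegative supermartingales starting at $1$. Let $\mathcal E_k$ be the event that none of these $2|\mathcal G|$ processes ever exceeds $B_k$. Ville's inequality gives the stated probability.

By (3), $\prod_j\|p_g(\zeta_j)\|_1\le(1+T^{-3})^T\le2$ for every initial segment of pulls. On $\mathcal E_k$, the first product therefore gives $\mathcal L_i(g)\le2B_k\mathcal L_i(\theta^\star)$ for all $g$ and $i$. So $\theta^\star\in\Theta_{i,k}$.

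Now take $\theta\in\Theta_{i,k}$ and $g=g(\theta)$. Then
$$\mathcal L_i(g)\ge\mathcal L_i(\theta)\ge\frac{\mathcal L_i(g(\theta^\star))}{2B_k}\ge\frac{\mathcal L_i(\theta^\star)}{2B_k},$$
and the second product gives $\prod_{j\prec i}\rho_j\ge(2B_k)^{-3/2}$. The vector $(p_g-p_\theta)(\zeta_j)$ is nonnegative with mass at most $2T^{-2}$. Subadditivity of the square root and Cauchy–Schwarz give
$$\rho_j\le1-\mathrm{He}\big(p_\theta(\zeta_j),p_{\theta^\star}(\zeta_j)\big)+2/T.$$
Sum $\log\rho_j\le\rho_j-1$ over the at most $T$ pulls. ∎

Lemmas 6 and 7 bound the total truncated Hellinger error, whatever the episode length.

**Lemma 8.** *Suppose $\mathbb P(\theta_i\notin\Theta_{i,k})\le1/T$ for every $i$. Then, for a universal constant $C_0\ge1$,*
$$\mathbb E\sum_iX_{i,k}\le\Gamma_k:=C_0|S_k|^8\log^4T .$$

Algorithm 1 meets the hypothesis by Lemmas 4 and 7. Using Lemma 8 for long gaps and (3) for short gaps gives the next bound.

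**Lemma 9.** *Under Algorithm 1 with $L=L_a$,*
$$\mathbb E\sum_{t=1}^T\delta_{t,k}\le C|S_k|\sqrt T\,\log(|S_k|\log T).$$

### 5.4. Putting Everything Together

**Theorem 1 (Exact bounds, restated).** *Under Assumption 1, for every prior and every $T\ge3$, Algorithm 1 satisfies*
$$\text{(a)}\quad BR(T)\le C(H+1)\sqrt T\sum_k|S_k|\log(|S_k|\log T)\qquad\text{if }L=L_a,$$
$$\text{(b)}\quad BR(T)\le C\log^2T\,\sqrt{(H+1)NT\sum_k|S_k|^8}\qquad\text{if }L=L_b.$$

*Proof.* By Lemma 4, only $R_1$ remains. For (a), sum (5) over the $M\le2\sqrt T$ episodes and apply Lemma 9.

For (b), put $\Phi=\sqrt{(H+1)NT\Gamma}$ and $L_0=\sqrt{(H+1)T/(N\Gamma)}$. If $H+1>NT$, the trivial bound $NT\le\Phi$ suffices. So assume $H+1\le NT$, which gives $H+1\le\Phi$.

If $L_0>1$, then $L\le2L_0$ and $M\le T/L_0+1$. By (6) and Lemma 8,
$$R_1\le5(H+1)(T/L_0+1)+132C_0NL_0\Gamma\le C\Phi .$$

If $L_0\le1$, then $L=1$, $X_{t,k}=h_{t,k}$ and $(H+1)T\le\Phi$. The last claim of Lemma 5, Cauchy–Schwarz over the $NT$ pulls, and Lemma 8 give
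$$R_1\le HT+\sqrt{2C_0NT\Gamma}\le C\Phi. \qquad ∎$$

Compared with (1), part (a) removes the factor $\sqrt{N\tau}$ and replaces $\log T$ by $\log(|S_k|\log T)$. The latter is at most $2\log T$ whenever $|S_k|\le T$. Part (b) replaces $HK$ by $\sqrt{HK}$, at the price of a higher power of $|S_k|$.

The same lemmas give a frequentist bound. The *optimistic variant* replaces the draw in Algorithm 1 by any $\theta_i\in\bigcap_k\Theta_{i,k}$ that maximizes $J$ over this set to within $1/T$. If the set is empty, it takes any $\theta_i\in\Theta$. We make no claim that this step is computationally efficient.

**Theorem 10.** *Under Assumption 1, for $T\ge\max\{3,K\}$ and $L=L_b$, the optimistic variant satisfies the bound of Theorem 1(b) on $R(T;\theta^\star)$, for every $\theta^\star\in\Theta$.*

*Proof.* The event $\bigcap_k\mathcal E_k$ fails with probability at most $2KT^{-3}\le1/T$. On this event, $\theta_i\in\bigcap_k\Theta_{i,k}$ and $J(\theta_i)\ge J(\theta^\star)-1/T$ for all $i$. Hence $R_0\le1+2NKT^{-2}\le3$, and Lemma 8 applies. The bound on $R_1$ is unchanged. ∎

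As an application, take $N=1$ and action-independent ergodic chains. Suppose their mixing times are at most $\tau$ and their diameters (largest expected hitting times) are at most $D_k$. All stationary probabilities are then at least $1/(2D_k)$. By Eq. 1 of Ortner et al. (2012), Proposition 3 applies with $m_k=\tau\lceil\log_2(2D_k)\rceil$ and $\alpha_k=1/(4D_k)$. The regret against the optimal policy is therefore at most
$$C\log^2T\,\sqrt{\tau T\,\sum_kD_k\log(2D_k)\,\sum_k|S_k|^8}.$$
This is polynomial in $K$, whereas their bound contains $\prod_k(4D_k)$. Unlike them, we assume that the reward functions and the bounds $D_k$ are known.

## 6. LOWER BOUND

We adapt the two-state construction of Jaksch et al. (2010) and the averaging argument of Auer et al. (2002). The instances satisfy the assumptions of JAT.

**Theorem 11.** *Let $H\ge0$, $K\ge8N$ and $T\ge(H+N)K/N^2$. There is a prior on systems of two-state arms, with passive mixing time one and an optimal policy mapping satisfying Assumption 1, under which every learner has*
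$$BR(T)\ge\tfrac1{400}\sqrt{(H+N)KT}.$$

*Proof.* Put
$$\rho=\frac H{H+N},\qquad a=\frac{1-\rho}2,\qquad m=\Big\lfloor \frac KN\Big\rfloor,\qquad\epsilon=\sqrt{\frac{am}{512T}}.$$
The condition on $T$ gives $\epsilon\le a/2$. Form $N$ disjoint groups of $m$ arms. Choose one good arm uniformly and independently in each group, and call the resulting set $G$. Let $a_k=a+\epsilon\mathbf 1\{k\in G\}$.

Each arm has states $\{0,1\}$, and its reward equals its state. An active arm moves from $s$ to $1$ with probability $a_k+\rho s$. A passive arm moves to $1$ with probability $a_k$. Initially $\sigma_k=0$ for all $k$. A pull therefore returns $1$ with probability $a_k+\rho\mathbf 1\{(\sigma_k,n_k)=(1,1)\}$.

The policy that always pulls $G$ satisfies (4) with
$$J=\frac{N(a+\epsilon)}{2a},\qquad v(\xi)=\frac\rho{1-\rho}\,\#\{k\in G:(\sigma_k,n_k)=(1,1)\}\in[0,H].$$
For any learner, $\mathbb Er_t\le Na+\epsilon\,\mathbb E|A_t\cap G|+\rho\,\mathbb Er_{t-1}$, with $r_0=0$. Summing over $t$ shows that this policy is optimal and that
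$$BR(T)\ge\frac\epsilon{2a}\Big(NT-\mathbb E\sum_t|A_t\cap G|\Big). \tag{8}$$

Fix a group and condition on the good arms of the other groups. Order simultaneous pulls by arm index. Let $T_k\le T$ count the pulls of arm $k$ among the first $4T$ pulls of the group. Write $\mathbb E_k$ for expectation when $k$ is good, and $\mathbb E_0$ when the group has no good arm.

For $x\in\{a,1-a\}$, the Bernoulli divergence satisfies
$$\mathrm{kl}(x,x+\epsilon)\le\frac{\epsilon^2}{(x+\epsilon)(1-x-\epsilon)}\le\frac{4\epsilon^2}a=\frac m{128T}.$$
Apply the chain rule and Pinsker's inequality to the history stopped at the group's $4T$-th pull or at the horizon. This gives
$$\mathbb E_kT_k\le\mathbb E_0T_k+T\sqrt{m\,\mathbb E_0T_k/(256T)}.$$
Since $\sum_kT_k\le4T$, the average of the right side over the group is at most $4T/m+T/8\le5T/8$.

At most $N/4$ groups receive more than $4T$ pulls, and each of these has at most $T$ uncounted pulls of its good arm. Hence $\mathbb E\sum_t|A_t\cap G|\le7NT/8$. By (8) and $m/a\ge K(H+N)/N^2$,
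$$BR(T)\ge\frac{\epsilon NT}{16a}\ge\frac{\sqrt{(H+N)KT}}{16\sqrt{512}}\ge\frac{\sqrt{(H+N)KT}}{400}. \qquad ∎$$

For state spaces of bounded size, Theorems 1(b) and 11 differ by a factor of order at most $\sqrt{\min\{H+1,N\}}\log^2T$. They match up to logarithms when either $N$ or $H$ is bounded. We leave open the joint dependence on large $N$ and $H$, the best power of $|S_k|$, and whether the factor $\log\log T$ in Theorem 1(a) can be removed.

## Appendix A. Proof of Prop. 3

Let $V_\gamma$ be the optimal $\gamma$-discounted value on meta-states. We show that $V_\gamma(\xi)-V_\gamma(\xi')\le\sum_km_k/\alpha_k$.

A controller starting at $\xi'$ keeps a virtual meta-state starting at $\xi$, and applies the optimal discounted policy to it. All arms are initially *unmatched*. When it pulls an unmatched arm, it draws a virtual observation from (2), using the virtual state and gap and private randomness. If this equals the real observation, the arm becomes *matched*. From then on, its real observations serve as the virtual ones.

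The virtual meta-state has the law of the optimally controlled process from $\xi$. Real and virtual rewards differ only on pulls of unmatched arms. So $V_\gamma(\xi)-V_\gamma(\xi')\le\sum_k\mathbb EU_k$, where $U_k$ counts the pulls of arm $k$ while it is unmatched.

Consider the modified run in which arm $k$ is never declared matched. It agrees with the actual run until that arm is matched. It is also independent of the real trajectory of arm $k$, because actions do not affect that trajectory.

Condition on the modified run. The pulls of arm $k$ numbered $m_k,2m_k,\dots$ are at least $m_k$ rounds apart, and the first comes at least $m_k$ rounds after the initial observation. At each of them, given the real states at the earlier ones, the real state equals the virtual one with probability at least $\alpha_k$. Thus $\mathbb P(U_k>jm_k)\le(1-\alpha_k)^j$, and $\mathbb EU_k\le m_k/\alpha_k$.

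We conclude with the vanishing discount theorem (Ross, 1983, Ch. V, Theorems 2.1 and 2.2). It applies to countable MDPs with finitely many actions, bounded rewards and uniformly bounded differences $V_\gamma(\xi)-V_\gamma(\xi')$. It states that a pointwise limit of $V_\gamma-V_\gamma(\xi_0)$ along some sequence $\gamma\uparrow1$ solves the average-reward optimality equation, and that a greedy policy is average-optimal. This limit has span at most $\sum_km_k/\alpha_k$. Subtracting its infimum gives $v_\theta$. ∎

## Appendix B. Regret Bound Proofs

### B.1. Regret Decomposition

*Proof of Lemma 5.* Condition on $\theta^\star$, $\mathcal H_i$ and $\theta_i$. In (4) for $\theta_i$, replace the expectation under $\theta_i$ by that under $\theta^\star$. The reward term changes by at most $\sum_k\delta_{t,k}$, and the bias term by at most $H\sum_k\delta_{t,k}$. Summing over $t\in I_i$ and telescoping $v_{\theta_i}$ proves (5). When $L=1$, bound the bias difference by $H$ before changing the measure. This proves the last claim.

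For (6) we use a change of measure inequality and a chain rule for the Hellinger distance. Inequalities of both kinds are known (Jayram, 2009; Foster et al., 2021, 2024), and Wang et al. (2025) use the first kind for variance-dependent regret. We prove the forms we need.

Let $\mathsf P,\mathsf P'$ be laws on a finite set, and let $|Y|\le B$. Use the identity
$$\mathsf P-\mathsf P'=(\sqrt{\mathsf P}-\sqrt{\mathsf P'})^2+2\sqrt{\mathsf P'}(\sqrt{\mathsf P}-\sqrt{\mathsf P'})$$
and the inequality $2xy\le Bx^2+y^2/B$ to obtain
$$\mathbb E_{\mathsf P}Y\le\mathbb E_{\mathsf P'}Y+\mathbb E_{\mathsf P'}Y^2/B+4B\,\mathrm{He}(\mathsf P,\mathsf P'). \tag{9}$$

Now let $\mathsf P$ and $\mathsf P'$ be the laws of the episode's observations $o_{1:\ell}$ in the systems $\theta^\star$ and $\theta_i$. Both use the policy $\pi_{\theta_i}$ and the same initial meta-state. Proposition 2 and (9) with $B=NL$ give
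$$\mathbb E_{\mathsf P}Y_i\le5H+1+4NL\,\mathrm{He}(\mathsf P,\mathsf P'). \tag{10}$$

Let $\epsilon_t$ be the value of He between the two conditional laws of $o_t$. It is a function of $o_{1:t-1}$, and $\epsilon_t\le\sum_kh_{t,k}$. Put
$$U_t=\min\Big\{1,\sum_{u\le t}\epsilon_u\Big\},\qquad W_t=\sqrt{\mathsf P(o_{1:t})\mathsf P'(o_{1:t})},\qquad a_t=\sum_{o_{1:t}}W_t(1-U_t).$$
Then $a_0=1$ and $a_\ell\le1-\mathrm{He}(\mathsf P,\mathsf P')$. Also $\sum_{o_t}W_t=W_{t-1}(1-\epsilon_t)$ and $\epsilon_t(1-U_t)\le U_t-U_{t-1}$. Hence
$$a_{t-1}-a_t=\sum_{o_{1:t-1}}W_{t-1}\big[U_t-U_{t-1}+\epsilon_t(1-U_t)\big]\le\sum_{o_{1:t-1}}2W_{t-1}(U_t-U_{t-1}).$$
Use $2\sqrt{\mathsf P\mathsf P'}\le8\mathsf P+\mathsf P'/8$ and sum over $t$:
$$\mathrm{He}(\mathsf P,\mathsf P')\le8\,\mathbb E_{\mathsf P}U_\ell+\tfrac18\,\mathbb E_{\mathsf P'}U_\ell .$$
By (9) with the laws exchanged and $B=1$, we have $\mathbb E_{\mathsf P'}U_\ell\le2\mathbb E_{\mathsf P}U_\ell+4\,\mathrm{He}(\mathsf P,\mathsf P')$. Rearranging gives
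$$\mathrm{He}(\mathsf P,\mathsf P')\le16.5\,\mathbb E_{\mathsf P}U_\ell\le16.5\,\mathbb E_{\mathsf P}\sum_kX_{i,k}.$$
Substituting into (10) proves (6). ∎

### B.2. Bounding the Hellinger Error

We sum confidence widths, as in Osband and Van Roy (2014), using a weighted form of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

*Proof of Lemma 8.* Put $d=|S_k|$. If $d>T$, the claim follows from $M\le T$. So assume $d\le T$, which gives $2\le\beta\le Cd^2\log T$.

The first pull of the arm, the complement of $\mathcal E_k$, and the episodes with $\theta_i\notin\Theta_{i,k}$ each contribute at most $1$ in expectation. We bound the rest on $\mathcal E_k$.

For $p,q\ge0$, put $\psi(p,q)=(p-q)^2/(q+|p-q|)$, with $0/0=0$. Since
$$\tfrac12(q+|p-q|)\le(\sqrt p+\sqrt q)^2\le4(q+|p-q|),$$
we have
$$\tfrac18\psi(p,q)\le\tfrac12(\sqrt p-\sqrt q)^2\le\psi(p,q). \tag{11}$$

Fix $s,y\in S_k$, and let $f_\theta(n)=(p_\theta-p_{\theta^\star})(y;k,s,n)$. Take an orthonormal basis of the subspace $\mathcal U$ of Lemma 6, and let $\varphi(n)$ list the values of the basis vectors at $n-1$. Then $\|\varphi(n)\|_2\le1$. For every $\theta$ there is a vector $x_\theta$ with
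$$|f_\theta(n)-\langle\varphi(n),x_\theta\rangle|\le2/T\quad\text{for all }n\in[T].$$
In particular, $\|x_\theta\|_2^2=\sum_n\langle\varphi(n),x_\theta\rangle^2\le4T$.

Let $\mathcal J_i$ be the regular pulls of arm $k$ in episode $i$ whose previous observation is $s$. For $j\in\mathcal J_i$, define
$$q_j=p_{\theta^\star}(y;\zeta_j),\qquad u_j=\sup_{\theta\in\Theta_{i,k}}|f_\theta(n_j)|,\qquad w_j=\frac1{q_j+u_j+1/T}\le T .$$
With $\varphi_j=\varphi(n_j)$, set
$$V_i=\frac IT+\sum_{i'<i}\sum_{j\in\mathcal J_{i'}}w_j\varphi_j\varphi_j^\top,\qquad z_i=\sum_{j\in\mathcal J_i}w_j\,\varphi_j^\top V_i^{-1}\varphi_j .$$

Let $\theta\in\Theta_{i,k}$. The confidence sets decrease, so $|f_\theta(n_j)|\le u_j$ for every earlier pull $j$. By (11) and Lemma 7, the sum of $w_jf_\theta(n_j)^2$ over these pulls is at most $8\beta$. Therefore
$$x_\theta^\top V_ix_\theta\le4+16\beta+8\le22\beta .$$
Cauchy–Schwarz now gives $u_j^2\le44\beta\,\varphi_j^\top V_i^{-1}\varphi_j+8/T^2$ for $j\in\mathcal J_i$.

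Suppose $\theta_i\in\Theta_{i,k}$. The function $u\mapsto u^2/(q_j+u)$ is increasing, so
$$\psi_j:=\psi\big(p_{\theta_i}(y;\zeta_j),q_j\big)\le\frac{u_j^2}{q_j+u_j}\le w_ju_j^2+\frac1T\le44\beta\,w_j\,\varphi_j^\top V_i^{-1}\varphi_j+\frac9T .$$
Since $\min\{1,z\}\le2\log(1+z)$,
$$\min\Big\{1,\sum_{j\in\mathcal J_i}\psi_j\Big\}\le88\beta\log(1+z_i)+\frac{9|\mathcal J_i|}T .$$

For a positive semidefinite matrix $A$, $\det(I+A)\ge1+\operatorname{tr}A$. Hence $\det V_{i+1}\ge(1+z_i)\det V_i$. The eigenvalues of $V_{M+1}$ are at most $1/T+T^2$, so
$$\sum_i\log(1+z_i)\le\dim\mathcal U\cdot\log(1+T^3).$$

Finally, sum over the $d^2$ pairs $(s,y)$, using (11) and the subadditivity of $\min\{1,\cdot\}$:
$$\mathbb E\sum_iX_{i,k}\le3+d^2\big(88\beta\dim\mathcal U\cdot\log(1+T^3)+9\big)\le C_0d^8\log^4T. \qquad ∎$$

### B.3. Bounding the Total Variation Error

*Proof of Lemma 9.* Put $d=|S_k|$ and $n_0=\min\{\lceil\Gamma_k\rceil,L\}$. Then $1+\log n_0\le C\log(d\log T)$. We also have $M\le L\le2\sqrt T$ and $ML\le2T$. The first pull contributes at most $1$, so we consider only regular pulls.

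**Gaps above $n_0$.** If $n_0=L$, there are at most $\sqrt T$ such pulls by (3).

Otherwise $\Gamma_k\le n_0<L$, and each episode contains at most $b=2L/n_0$ such pulls. If $X_{i,k}<1$, their total error in episode $i$ is at most $\sqrt{2bX_{i,k}}$ by Cauchy–Schwarz. If $X_{i,k}=1$, it is at most $b$. In both cases it is at most $1+bX_{i,k}$. By Lemma 8, the expected total is at most $M+b\Gamma_k\le3L$.

**Gaps at most $n_0$.** Fix $\zeta=(k,s,n)$ with $n\le n_0$. Let $N_i(\zeta)$ count its pulls before episode $i$, and let $N(\zeta)$ count all of them.

Given $\theta^\star$, the observations at $\zeta$ can be realized as an initial segment of an i.i.d. sequence with law $p_{\theta^\star}(\zeta)$. Let $\hat p_j$ be the empirical law of its first $j$ terms, with $\hat p_0$ any fixed law. We use radii of the type in Bubeck and Liu (2013). With $a=d+\log n_0$, set
$$c_0=1,\qquad c_j=\min\Big\{1,\sqrt{\big(a+\log(T/j)\big)/j}\Big\}\quad(1\le j\le T).$$
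This sequence is nonincreasing. Define
$$Z_i(\theta)=\Big(\mathrm{TV}\big(p_\theta(\zeta),\hat p_{N_i(\zeta)}\big)-c_{N_i(\zeta)}\Big)_+ .$$
A pull at $\zeta$ in episode $i$ has error at most $2c_{N_i(\zeta)}+Z_i(\theta_i)+Z_i(\theta^\star)$.

We first bound the terms $Z_i$. Let $m\le T$ be a power of two, and let $u>0$. Suppose that $\mathrm{TV}(p_{\theta^\star}(\zeta),\hat p_j)>c_j+u$ for some $j\in[m,2m)$ with $j\le T$. Then $c_j<1$. The function $j(a+\log(T/j))$ increases on $[1,T]$, so some set $A\subset S_k$ satisfies
$$j\big(\hat p_j(A)-p_{\theta^\star}(A;\zeta)\big)>\sqrt{m\big(a+\log(T/m)\big)}+mu .$$
By Hoeffding's maximal inequality and a union bound over $A$, this has probability at most
$$2^de^{-a}\,\frac mT\,e^{-mu^2}\le\frac m{n_0T}\,e^{-mu^2}.$$
Integrating over $u$ and summing over $m$ gives $\mathbb EZ_i(\theta^\star)\le4/(n_0\sqrt T)$. Lemma 4 gives the same bound for $\mathbb EZ_i(\theta_i)$. Each episode has at most $L$ pulls at $\zeta$, so these terms contribute at most $16\sqrt T/n_0$ in total.

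We next bound the radii. An episode has at most $\lceil L/n\rceil\le2L/n$ pulls at $\zeta$. The $j$-th pull therefore falls in an episode with $N_i(\zeta)\ge j-\lceil L/n\rceil$. So the sum of $c_{N_i(\zeta)}$ over all pulls at $\zeta$ is at most
$$\frac{2L}n+\sum_{j=1}^{N(\zeta)}c_j\le\frac{2L}n+2\sqrt{(d+3\log n_0)N(\zeta)}+\frac{\sqrt{2\pi T}}{n_0}.$$
For the last step, put $j_0=T/n_0^2$ and use
$$\log\frac Tj\le2\log n_0+\log_+\frac{j_0}j,\qquad\int_0^{j_0}\sqrt{\frac{\log(j_0/x)}x}\,dx=\sqrt{2\pi j_0}.$$

It remains to sum over the $dn_0$ tuples. By Cauchy–Schwarz and (3),
$$\sum_\zeta\sqrt{N(\zeta)}\le\sqrt{\sum_\zeta nN(\zeta)}\;\sqrt{\sum_\zeta\frac1n}\le\sqrt{Td(1+\log n_0)}.$$
All the terms together are at most $Cd\sqrt T(1+\log n_0)$, which proves the lemma. ∎
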